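# THE PRICE OF EXTENSIBILITY IN SCRAMBLED QUADRATURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yue (1999) found that adding points to a scrambled net can lower the order of accuracy. This paper determines how much of an arbitrary polynomial rate can be guaranteed when all points must come from one sequence. Suppose that, for an integrand or a class of integrands, there are unrelated scrambled or randomly shifted equal-weight rules of sizes $n=b^m$ with variance $O(n^{-\beta})$, $\beta>1$. From unions of their translates we build a sequence with variance $O(n^{-\Phi(\beta)})$ at every $n$. We build another with variance $O(n^{-\Psi(\beta)})$ at $n=b^m$, up to a logarithmic factor when $\beta=2$. The explicit exponent $\Phi(\beta)$ equals $2-1/\beta$ for $\beta\le(3+\sqrt5)/2$ and reaches its limit $2$ exactly at $\beta=3+2\sqrt2$. The exponent $\Psi(\beta)$ equals $\beta$ for $\beta\le2$ and $(\beta+2)^2/(4\beta)$ otherwise. Neither can be increased in a statement that holds in all dimensions. Thus extensibility can cost a power of $n$, even below the known barrier $n^{-2}$ and even if the sample size is only doubled. Such losses also occur for dimension-independent worst case rates in Korobov spaces with finite-order weights.

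*Key words and phrases:* Extensible sequence, integration, lower bound, quasi-Monte Carlo, scrambling.

## 1. Introduction

Let $f\in\mathcal L^2[0,1)^s$ have integral $I$ and variance $\sigma^2$. We estimate $I$ by $\hat I_n=n^{-1}\sum_{i=1}^nf(\boldsymbol x_i)$, where the $\boldsymbol x_i$ are randomized versions of chosen points. One may choose a new point set for each $n$, or take the first $n$ terms of one sequence. A rule of the second kind is called *extensible*. It allows the sample to grow without wasting function values.

For smooth $f$, Owen (1997b) obtained variance $O(n^{-3}(\log n)^{s-1})$ with scrambled nets. Yue (1999) studied unions of two nets, scrambled independently or simultaneously. He obtained $O(n^{-2-\theta}(\log n)^{s-1})$ when the smaller net has about $n^\theta$ points. For scrambled $(t,s)$-sequences and smooth $f$, the variance is $O(n^{-2})$ at all $n$ (Gerber (2015), sharpening Yue and Mao (1999)). An argument of Sobol' (1998), developed by Owen (2016), shows that $n^{-2}$ cannot be beaten at all $n$. That argument places no restriction on slower rates, and none on doubling the sample size.

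Apart from this barrier, extensibility costs little in the standard examples. Hickernell and Niederreiter (2003) and Dick, Pillichshammer and Waterhouse (2008) give extensible lattices whose error bounds are close to those for fixed $n$. Hickernell, Kritzer, Kuo and Nuyens (2012) and Matiukha, Ding and Hickernell (2026) pass from $n=b^m$ to all $n$ along a given lattice sequence. For the $\mathcal L^2$ discrepancy the cost is a factor $(\log n)^{1/2}$ (Dick and Pillichshammer (2014)). Wu and Zhuang (2026) study nested rules on spheres.

All of these results concern particular constructions or function spaces, and they leave a general question. If separate point sets achieve variance $O(n^{-\beta})$, what can a sequence achieve? The examples suggest the exponent $\min(\beta,2)$ at every $n$, and $\beta$ at powers of $b$. We show that both guesses are false, and we find the best exponents $\Phi(\beta)$ and $\Psi(\beta)$ that hold for all integrands in all dimensions. Some values follow.

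| Separate point sets, $\beta$ | $2$ | $3$ | $4$ | $6$ |
|---|---|---|---|---|
| One sequence at every $n$, $\Phi(\beta)$ | $3/2$ | $7/4$ | $23/12$ | $2$ |
| One sequence at $n=b^m$, $\Psi(\beta)$ | $2$ | $25/12$ | $9/4$ | $8/3$ |

Section 2 sets up the variance formula and defines the two exponents. Section 3 attains them, up to a logarithmic factor for $\Psi(2)$, with no smoothness assumption and with constants free of $s$. Section 4 shows that for each $\beta>1$ and $\varepsilon>0$ there is an integrand, in a dimension depending on $\beta$ and $\varepsilon$, for which no scrambled sequence improves either exponent by $\varepsilon$. It also treats weighted Korobov spaces. Section 5 exhibits a polynomial loss in two dimensions, and Section 6 discusses what remains open. Throughout, all points in a rule have equal weight.

## 2. Preliminaries

An integer base $b\ge2$ is fixed. The letter $c$ denotes positive constants that may change from line to line.

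### 2.1. Randomization and variance

We use either of two randomizations $\pi$. The first is the base $b$ scrambling of Owen (1995). Here a point is identified with its $s$ strings of digits, all strings being allowed, and $\oplus$ is digitwise addition modulo $b$. The second is a uniform random shift, and then $\oplus$ is addition modulo 1.

In both cases the points form a compact abelian group, each $\pi(\boldsymbol a)$ is uniform on $[0,1)^s$, and

$$K_f(\boldsymbol a,\boldsymbol a')\equiv\mathrm{Cov}\{f(\pi(\boldsymbol a)),f(\pi(\boldsymbol a'))\}=\sum_{\chi\ne1}w_f(\chi)\chi(\boldsymbol a)\overline{\chi(\boldsymbol a')}.\tag{2.1}$$

The sum is over the nontrivial characters of the group, with $w_f\ge0$ and $\sum w_f(\chi)=\sigma^2$.

For shifts, $w_f$ is the squared modulus of the Fourier coefficient. For scrambling, let $W_k(a,a')$ be the indicator that $a$ and $a'$ share their first $k$ digits. Owen (1997a) shows that

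$$K_f(\boldsymbol a,\boldsymbol a')=\sum_{|u|>0}\sum_{\boldsymbol\kappa}\sigma^2_{u,\boldsymbol\kappa}\prod_{r\in u}\frac{bW_{k_r+1}(a^r,a'^r)-W_{k_r}(a^r,a'^r)}{b-1};\tag{2.2}$$

see also Lemma 2 of Yue (1999). Here $u\subseteq\{1,\dots,s\}$, $\boldsymbol\kappa=(k_r)_{r\in u}$ has nonnegative integer entries, and the $\sigma^2_{u,\boldsymbol\kappa}$ are the variances of the orthogonal Haar components of $f$. Any summable family of nonnegative numbers occurs in this way. Each factor in (2.2) is the average of the characters of coordinate $r$ that involve digit $k_r+1$ and no later digit. This gives (2.1).

A *design* $A$ is a list of $|A|$ points, with repetitions allowed. Its points may be random, independently of $\pi$. The same convention applies to sequences. We write $A\cup B$ for concatenation, $A[t]$ for the first $t$ points of $A$, and $A\oplus B$ for the list of all $|A||B|$ sums. Thus $A\oplus B$ is a union of translates of $A$, and also a union of translates of $B$.

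Fix a class $\mathcal F\subset\mathcal L^2[0,1)^s$, which may consist of one integrand. Let $V(A)$ be the supremum over $\mathcal F$ of the variance of the sample mean over $\pi(A)$. With $\hat A(\chi)=\sum_{\boldsymbol a\in A}\chi(\boldsymbol a)$, put

$$\|A\|^2\equiv|A|^2V(A)=\sup_{f\in\mathcal F}\sum_{\chi\ne1}w_f(\chi)E|\hat A(\chi)|^2.$$

Since $\widehat{A\oplus B}=\hat A\hat B$, we have

$$\|A\cup B\|\le\|A\|+\|B\|,\qquad\|A\oplus B\|\le|A|\,\|B\|.\tag{2.3}$$

Translating $A$, even by a random point that depends on $A$, does not change $\|A\|$. For a sequence, $V_n$ denotes $V$ of its first $n$ points.

### 2.2. A recurrence and the two exponents

For real $\xi,\omega$ with $\xi^2<4\omega$, define

$$g_0=0,\qquad g_1=1,\qquad g_{j+1}=\xi g_j-\omega g_{j-1}.$$

Then $g_j=\omega^{(j-1)/2}\sin(j\varphi)/\sin\varphi$, where $\cos\varphi=\xi/(2\sqrt\omega)$ and $0<\varphi<\pi$. Hence there is a first $p\ge1$ with $g_{p+1}\le0$. Put $G(\xi,\omega)=g_1+\dots+g_p$.

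**Lemma 1.** *Let $c_0\ge0$ and $y_{-1}=y_0=0$. Suppose that $0\le y_{i+1}\le c_0+\xi y_i-\omega y_{i-1}$ for $0\le i\le j$. Then $y_{j+1}\le c_0G(\xi,\omega)$.*

**Proof.** For $1\le k\le\min(p,j+1)$ we have

$$y_{j+1}\le c_0(g_1+\dots+g_k)+g_{k+1}y_{j+1-k}-\omega g_ky_{j-k}.$$

For $k=1$ this is the hypothesis. To pass from $k<p$ to $k+1$, substitute the bound for $y_{j+1-k}$, whose coefficient is positive. At $k=\min(p,j+1)$ the last two terms are nonpositive. ∎

Recurrences of this kind are familiar from doubling strategies for online problems; see Chrobak and Kenyon-Mathieu (2006).

Let $\beta_*=3+2\sqrt2$. For $\beta>1$, the inequality $(\beta-1)^2<4\beta$ holds exactly when $\beta<\beta_*$. In that range put $X(\beta)=G(\beta-1,\beta)$. Define

$$\Phi(\beta)=\begin{cases}2-1/X(\beta),&1<\beta<\beta_*,\\2,&\beta\ge\beta_*,\end{cases}\qquad\Psi(\beta)=\begin{cases}\beta,&1<\beta\le2,\\(\beta+2)^2/(4\beta),&\beta>2.\end{cases}$$

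The function $X$ is continuous and piecewise polynomial, and it tends to infinity as $\beta\uparrow\beta_*$. It equals $\beta$ up to $(3+\sqrt5)/2$, and $(\beta-1)^2$ from there up to $2+\sqrt3$.

## 3. Variance over Unions of Translated Designs

This section uses only the following hypothesis.

**Assumption 1.** For some $\beta>1$ and $C_0<\infty$ there are designs $P_m$, $m\ge0$, with $|P_m|=b^m$ and $V(P_m)\le C_0b^{-\beta m}$.

No relation among the $P_m$ is required. In the proofs we scale $\mathcal F$ so that $C_0=1$. Then $\|P_m\|\le b^{m(1-\beta/2)}$, and a single point has norm at most 1. Constants in this section depend only on $b$ and $\beta$.

### 3.1. Arbitrary sample sizes

The first lemma is a standard rearrangement bound of Steinitz type.

**Lemma 2.** *Let $A$ and $P$ be designs, with $|P|=\ell$.*

(i) *$P$ can be ordered so that $\|A\oplus P[t]\|\le\ell^{1/2}\|A\|+\|A\oplus P\|$ for all $t\le\ell$.*

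(ii) *There is a design $U$ of $\ell$ points with $\|A\oplus U[t]\|\le\ell^{1/2}\|A\|$ for all $t\le\ell$.*

*If $\mathcal F=\{f\}$ and $A,P$ are nonrandom, then the order and $U$ can be taken nonrandom.*

**Proof.** We may assume $\ell\ge2$. Order $P$ uniformly at random. Conditionally on $A$ and the unordered $P$,

$$E|\widehat{P[t]}(\chi)|^2=t+\frac{t(t-1)}{\ell(\ell-1)}\big(|\hat P(\chi)|^2-\ell\big)\le\ell+|\hat P(\chi)|^2.$$

This gives (i). For (ii) take independent uniform points, for which $E|\widehat{U[t]}(\chi)|^2=t$.

For the last assertion, consider the vectors $v(\boldsymbol a)=(\hat A(\chi)\chi(\boldsymbol a))_{\chi\ne1}$ in the Hilbert space with weights $w_f$, using the real inner product. They have norm $\|A\|$, and $\|A\oplus B\|$ is the norm of $\sum_{\boldsymbol a\in B}v(\boldsymbol a)$.

Let $\bar v$ be their mean over $P$. The vectors $v(\boldsymbol a)-\bar v$ sum to zero, so some unused one always has nonpositive inner product with the sum of those already used. Choosing it next keeps every squared partial sum at most $\sum_{\boldsymbol a\in P}\|v(\boldsymbol a)-\bar v\|^2\le\ell\|A\|^2$. Adding $t\bar v$ gives (i). For (ii), $v$ has mean zero over the group, so the same greedy choice is possible there. ∎

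**Theorem 1.** *Under Assumption 1 there is a sequence with*

$$V_n\le c\,C_0\,n^{-\Phi(\beta)}\qquad\text{for all }n\ge1.$$

*If $\mathcal F=\{f\}$, the sequence can be taken nonrandom before $\pi$ is applied.*

**Proof.** Let $\ell_1,\dots,\ell_p$ be powers of $b$, and put $N_j=\ell_1\cdots\ell_j$ and $\ell_0=N_0=1$. Starting from $A_0=\{\boldsymbol0\}$, define $A_j=A_{j-1}\oplus Z_j$ as follows. For $j<p$, $Z_j$ is the given design of size $\ell_j$, ordered by Lemma 2(i) with $A=A_{j-1}$. The last factor $Z_p$ is the design of size $\ell_p$ from Lemma 2(ii), with $A=A_{p-1}$. By (2.3),

$$\|A_j\|\le N_j\ell_j^{-\beta/2},\qquad0\le j<p.$$

Order $A_p$ as in a van der Corput sequence. The point with index $\sum_ji_jN_{j-1}$, where $0\le i_j<\ell_j$, is $Z_1(i_1)\oplus\dots\oplus Z_p(i_p)$. If $n=\sum_jn_jN_{j-1}$ is the corresponding expansion of $n$, allowing $n_p=\ell_p$ for $n=N_p$, then $A_p[n]$ is the union over $j$ of one translate of $A_{j-1}\oplus Z_j[n_j]$. Therefore

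$$\|A_p[n]\|\le2\sum_{j=0}^{p-1}\big(\ell_{j+1}N_j^2\ell_j^{-\beta}\big)^{1/2},\qquad n\le N_p.\tag{3.1}$$

Suppose first that $\beta<\beta_*$. Take $p$ and the $g_j$ from the definition of $X=X(\beta)$. Induction on $j$ gives

$$g_{j+1}+2(g_1+\dots+g_j)-\beta g_j=1.$$

For an integer $h\ge1$ choose $\ell_j=b^{\lceil hg_j\rceil}$. Each term of (3.1) is then at most $cb^{h/2}$, while $N_p\ge b^{hX}$.

Concatenate the resulting blocks for $h=1,2,\dots$. If the $n$th point lies in block $h$, then $n\ge b^{(h-1)X}$. The first $n$ points have norm at most $c\sum_{i\le h}b^{i/2}\le cb^{h/2}$. Hence $n^2V_n\le cn^{1/X}$.

If $\beta\ge\beta_*$, we may assume $\beta=\beta_*$. Now use infinitely many factors $Z_j$, all taken from the given designs and ordered by Lemma 2(i). Translate each so that its first point is $\boldsymbol0$. The indexing above then defines an infinite sequence, and (3.1) holds with $p=\infty$.

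Take $N_j=b^{y_j}$, where $y_0=0$ and $y_j=\lceil(1+\sqrt2)^j\rceil-j$ for $j\ge1$. These integers increase. Since $1+\sqrt2$ is a root of $z^2-(\beta_*-1)z+\beta_*$,

$$\log_b\big(\ell_{j+1}N_j^2\ell_j^{-\beta_*}\big)=y_{j+1}-(\beta_*-1)y_j+\beta_*y_{j-1}=-2j+O(1).$$

The series (3.1) converges, so $n^2V_n\le c$.

If $\mathcal F=\{f\}$, first replace each $P_m$ by a realization whose norm is no larger. Then use the nonrandom version of Lemma 2. ∎

**Remark 1.** For $\beta\le(3+\sqrt5)/2$ we have $p=2$. The random sequence is then a union of independently translated copies of the $P_m$. These copies are uncorrelated, as under the independent scrambling of Yue (1999). For larger $\beta$ the translations are themselves chosen from a good design, and the construction exploits the covariance between simultaneously scrambled copies.

### 3.2. Sample sizes that are powers of $b$

A plain union of the $P_m$ retains the error of its first few points, which limits the resulting bound to $n^{-2}$. To do better we cancel old errors by completing old parts $A$ of the sample to sums $A\oplus P_m$.

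**Theorem 2.** *Under Assumption 1 there is a sequence with*

$$V_n\le c\,C_0\,n^{-\Psi(\beta)}\qquad\text{for all }n=b^m,$$

*except for an additional factor $(m+1)^2$ when $\beta=2$. If $\mathcal F=\{f\}$, the sequence can be taken nonrandom before $\pi$ is applied.*

**Proof.** It suffices to construct designs $Q_m$ of size $b^m$ that are nested as multisets. Start with $Q_0=P_0$. For $\beta\le2$, obtain $Q_{m+1}$ by adding $b-1$ copies of $P_m$ to $Q_m$, and apply (2.3).

Let $\beta>2$. Translate each $P_m$ to contain $\boldsymbol0$, and put $i(m)=\lfloor m(\beta-2)/(2\beta)\rfloor$. We maintain a decomposition

$$Q_m=P_{i(m)}\cup D_{i(m)}\cup\dots\cup D_{m-1},\qquad|D_k|=(b-1)b^k.$$

If $i(m+1)=i(m)$, let $D_m$ consist of $b-1$ copies of $P_m$.

Otherwise $i(m+1)=i+1$, where $i=i(m)$, and $i+1<m$. The part $A=P_i\cup D_i$ of $Q_m$ has $b^{i+1}$ points. Let $D_m$ consist of $A\oplus P_{m-i-1}$ and $b-2$ copies of $P_m$. Since $A\oplus P_{m-i-1}$ contains $A$, we again have $Q_m\subset Q_{m+1}$. By (2.3),

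$$\|A\oplus P_{m-i-1}\|\le b^{m-\beta(m-i-1)/2}\le cb^{-m(\beta-2)/4}.$$

Thus both $\|P_m\|$ and $\|D_m\|$ are at most $cb^{-m(\beta-2)/4}$ for every $m$. Summing a geometric series gives

$$\|Q_m\|^2\le cb^{-i(m)(\beta-2)/2}\le cb^{-m(\beta-2)^2/(4\beta)}.$$

Divide by $b^{2m}$. No new randomness was introduced, so the last assertion follows by fixing realizations of the $P_m$. ∎

## 4. The Order of the Variance: Lower Bounds

We now construct covariances for which good designs of different sizes use different coordinates. Every sequence then obeys the recurrences that arose in Section 3.

### 4.1. Ladders of kernels

Let $q\ge2$ and $J\ge1$ be integers. A *$q$-ladder* of length $J$ is a list of real positive semidefinite kernels $\rho_1,\dots,\rho_J$ such that

$$\rho_j(\boldsymbol a,\boldsymbol a)=1,\qquad\rho_j(\boldsymbol a,\boldsymbol a')\ge-2q^{-j}.$$

Define $K_J=1$ and

$$K_L=\prod_{j=L+1}^J\rho_j\quad(0\le L<J),\qquad K^{(q)}=\sum_{L=0}^{J-1}q^{-\beta(L+1)}K_L.\tag{4.1}$$

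Each $K_L$ is positive semidefinite, and $|K_L|\le1$. For a measure $\nu$ on pairs of points, write $\nu(K)=\int K\,d\nu$.

**Lemma 3.** *Let $\nu\le\nu'$ be finite positive measures, and let $L<J$. If $\nu(K_L)\ge\mu>0$ and $\nu'(K_L)\le\mu/2$, then*

$$\nu'(K_M)\ge\frac{\mu q^M}{30J}\qquad\text{for some }L<M\le J.$$

**Proof.** At a pair where $K_L<0$, let $M>L$ be the largest index with $\rho_M<0$. Then $K_M\ge0$ and $-K_L\le2q^{-M}K_M$. Hence the positive parts satisfy, everywhere,

$$K_L^+\le K_L+\sum_{M>L}2q^{-M}K_M^+.$$

Downward induction from $K_J^+=K_J$ yields

$$K_L^+\le K_L+\sum_{M>L}c_{LM}K_M,\qquad c_{LM}=2q^{-M}\prod_{L<i<M}(1+2q^{-i})\le15q^{-M}.$$

Therefore

$$\mu\le\nu(K_L^+)\le\nu'(K_L^+)\le\mu/2+\sum_{M>L}c_{LM}\nu'(K_M),$$

and some term of the sum is at least $\mu/(2J)$. ∎

Call $\mathcal T=\{1=n_0<n_1<\cdots\}$ a *schedule* if the $n_k$ are integers with $n_{k+1}\le Rn_k$ for some constant $R$. The positive integers form a schedule, and so do the powers of $b$.

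**Lemma 4.** *Let $\lambda,\delta>0$ satisfy $(\lambda-1)^2<4\lambda\delta$. For $T\in\mathcal T$ with $T\le q^J$, let $\nu_T$ be positive measures that increase with $T$ and have mass at most $T$. Suppose that $\nu_1(K_0)=1$ and*

$$\nu_T(K_L)\le Hq^{\lambda L}T^{-\delta},\qquad0\le L<J.\tag{4.2}$$

*Then $H\ge cq^{\delta J/G}$, where $G=G((\lambda-1)/\delta,\lambda/\delta)$ and $c$ depends only on $J$, $R$ and $\delta$.*

**Proof.** Note that $H\ge1$. Put $\Lambda=(30J)^J$, and define $c_0>0$ by $q^{c_0}=R\Lambda(2\Lambda H)^{1/\delta}$.

Starting from $L_0=0$ and $T_0=1$, we construct increasing levels $L_j$ and times $T_j\le q^J$ such that

$$\nu_{T_j}(K_{L_j})\ge\mu_j\equiv(30J)^{-j}q^{y_j},\qquad y_j=L_0+\dots+L_j.\tag{4.3}$$

Set $y_{-1}=0$. Suppose that $L_j<J$. Let $T_{j+1}$ be the least $T\in\mathcal T$ with $Hq^{\lambda L_j}T^{-\delta}\le\mu_j/2$. By (4.2) and (4.3), $T_{j+1}>T_j$. Minimality gives $T_{j+1}\le R(2Hq^{\lambda L_j}/\mu_j)^{1/\delta}$. Since $L_j=y_j-y_{j-1}$,

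$$\log_q(\Lambda T_{j+1})\le c_0+\frac{\lambda-1}{\delta}y_j-\frac\lambda\delta y_{j-1}.\tag{4.4}$$

If $T_{j+1}>q^J$, set $y_{j+1}=J$ and stop. Otherwise Lemma 3 supplies $L_{j+1}>L_j$ satisfying (4.3), and the mass bound gives $\mu_{j+1}\le T_{j+1}$. In this case stop if $L_{j+1}=J$.

In either case $y_{j+1}\le\log_q(\Lambda T_{j+1})$. The process stops within $J$ steps, and its last value is at least $J$. By (4.4) and Lemma 1, $J\le c_0G$, which is the assertion. ∎

For a possibly random sequence $\{\boldsymbol a_i\}$, put $\mathcal E(n)=E\sum_{i,i'\le n}K^{(q)}(\boldsymbol a_i,\boldsymbol a_{i'})$.

**Lemma 5.** *Let $\beta>1$ and $\varepsilon>0$. There is a $J=J(\beta,\varepsilon)$ with the following property. For every schedule $\mathcal T$, every $q\ge60J$, every $q$-ladder of length $J$ and every sequence,*

$$\max_{n\le q^J}n^{\Phi(\beta)+\varepsilon-2}\mathcal E(n)\ge cq,\tag{4.5}$$

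$$\max_{n\in\mathcal T,\ n\le q^J}n^{\Psi(\beta)+\varepsilon-2}\mathcal E(n)\ge cq.\tag{4.6}$$

*Here $c$ depends only on $\beta$, $\varepsilon$ and $R$.*

**Proof.** Define $\mathcal E_L(n)$ like $\mathcal E(n)$, with $K_L$ in place of $K^{(q)}$. Then $0\le\mathcal E_L(n)\le q^{\beta(L+1)}\mathcal E(n)$ for $L<J$. Put $N=q^J$, and let $S$ denote the maximum under consideration. We take $J\ge(\beta+1)/\varepsilon$ and enlarge it once below.

*Proof of (4.5) for $\beta<\beta_*$.* We may assume $\varepsilon<1/X$. For integers $T\le N$ define

$$\nu_T(K)=\frac1N\sum_{i,i'\le N}\Big(1-\frac{|i-i'|}T\Big)^+EK(\boldsymbol a_i,\boldsymbol a_{i'}).$$

The use of Fejér weights together with positivity follows the classical method described in Montgomery (1994). These measures increase with $T$, have mass at most $T$, and satisfy $\nu_1(K_0)=1$.

The number $(T-|i-i'|)^+$ counts the windows of $T$ consecutive integers that contain both $i$ and $i'$. At most $2N$ windows meet $\{1,\dots,N\}$. Each meets it in a difference of two initial segments, and so contributes at most $4\max_{n\le N}\mathcal E_L(n)$. Thus

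$$\nu_T(K_L)\le\frac8T\max_{n\le N}\mathcal E_L(n).\tag{4.7}$$

Since $\mathcal E(n)\le SN^{1/X-\varepsilon}$, condition (4.2) holds with $\lambda=\beta$, $\delta=1$ and $H=8q^\beta SN^{1/X-\varepsilon}$. Lemma 4, applied to the schedule of all positive integers, gives $H\ge cN^{1/X}$. Hence $S\ge cq^{\varepsilon J-\beta}\ge cq$.

*Proof of (4.5) for $\beta\ge\beta_*$.* This is the argument of Sobol' (1998). The triangle inequality gives $\mathcal E(N-1)^{1/2}+\mathcal E(N)^{1/2}\ge q^{-\beta/2}$. Again $S\ge cq^{\varepsilon J-\beta}\ge cq$.

*Proof of (4.6) for $\beta\ge2$.* Put $\lambda=\beta/2$ and $2\delta=\Psi(\beta)+\varepsilon-2$. Then $4\lambda\delta=(\lambda-1)^2+\beta\varepsilon$. Define

$$\nu_T(K)=\sum_{i\le T}EK(\boldsymbol a_1,\boldsymbol a_i).$$

By the Cauchy–Schwarz inequality, for $T\in\mathcal T$ with $T\le N$,

$$\nu_T(K_L)\le\mathcal E_L(T)^{1/2}\le(Sq^\beta)^{1/2}q^{\lambda L}T^{-\delta}.$$

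Lemma 4 gives $S\ge cq^{2\delta J/G-\beta}$. This is at least $cq$ once $J\ge(\beta+1)G/(2\delta)$.

*Proof of (4.6) for $\beta<2$.* Let $n$ be the largest element of $\mathcal T$ not exceeding $N/(60J)$, so that $n\ge cN$. Apply Lemma 3 with $L=0$, $\mu=1$ and

$$\nu(K)=\frac1n\sum_{i\le n}EK(\boldsymbol a_i,\boldsymbol a_i),\qquad\nu'(K)=\frac1n\sum_{i,i'\le n}EK(\boldsymbol a_i,\boldsymbol a_{i'}).$$

Whether or not $\nu'(K_0)\le1/2$, some $M\ge0$ has $\nu'(K_M)\ge q^M/(30J)$. We cannot have $M=J$, because $\nu'(K_J)=n$. Hence

$$\mathcal E(n)\ge cnq^{M-\beta(M+1)}\ge cnq^{-1}N^{1-\beta},$$

and $S\ge cq^{\varepsilon J-1}\ge cq$. ∎

### 4.2. Scrambled quadrature

**Theorem 3.** *Let $\beta>1$ and $\varepsilon>0$. There are a dimension $s$ and an $f\in\mathcal L^2[0,1)^s$ such that, under base $b$ scrambling:*

(i) *for every $n=b^m$, some design of $n$ points has variance at most $4n^{-\beta}$;*

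(ii) *every sequence has $\limsup_{n\to\infty}n^{\Phi(\beta)+\varepsilon}V_n=\infty$;*

(iii) *every sequence has $\limsup_{n\in\mathcal T}n^{\Psi(\beta)+\varepsilon}V_n=\infty$ along every schedule $\mathcal T$, in particular along $n=b^m$.*

**Proof.** Take $s=J$ from Lemma 5. For $q=b^k$ define

$$\rho_j(\boldsymbol a,\boldsymbol a')=\frac{q^jW_{jk}(a^j,a'^j)-1}{q^j-1},\qquad1\le j\le s.\tag{4.8}$$

We have $q^jW_{jk}-1=\sum_{i=0}^{jk-1}b^i(bW_{i+1}-W_i)$. So $\rho_j$ is a convex combination of the factors in (2.2), and the $\rho_j$ form a $q$-ladder.

For $h\ge1$ put $q_h=b^{h!}$ and $M_h=q_h^s$, and let $M_0=1$. The kernel

$$\sum_{h\ge1}M_{h-1}^{-\beta}K^{(q_h)}\tag{4.9}$$

has the form (2.2) with summable nonnegative coefficients. It is therefore $K_f$ for some $f$.

By Lemma 5, the suprema corresponding to (ii) and (iii) are at least

$$cM_{h-1}^{-\beta}q_h=cb^{h!-\beta s(h-1)!}$$

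for all large $h$. This tends to infinity, which proves (ii) and (iii).

For (i), let $Y_j(t)$, with $t$ a power of $b$, be the design whose $j$th coordinate runs through $0,1/t,\dots,(t-1)/t$ and whose other coordinates vanish. Suppose that $L<j$ and $t\ge q^j$. Every character occurring in $K_L$ has a nontrivial $j$th factor involving only the first $jk$ digits, so it sums to zero over $Y_j(t)$. Thus $K_L$ contributes nothing to the variance of any design $B\oplus Y_j(t)$.

Given $n=b^m$, choose $h$ with $M_{h-1}\le n<M_h$ and put $t=n/M_{h-1}$. Choose $0\le j<s$ with $q_h^j\le t<q_h^{j+1}$, and use the design

$$Y_s(M_{h-1})\oplus Y_{\max(j,1)}(t).$$

The first factor removes all terms of (4.9) with index below $h$. The second removes the components $L<j$ of term $h$. The rest of that term contributes at most $2M_{h-1}^{-\beta}q_h^{-\beta(j+1)}\le2n^{-\beta}$. The later terms contribute at most $2M_h^{-\beta}\le2n^{-\beta}$. ∎

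**Remark 2.** The last case in the proof of Lemma 5 uses only one sample size, and it is valid for every $\beta>1$. So even separate designs of sizes $b^m$ cannot achieve $O(n^{-\beta-\varepsilon})$ for this $f$. Up to $\varepsilon$, the best exponents for this one integrand in the three problems are $\beta$, $\Phi(\beta)$ and $\Psi(\beta)$.

### 4.3. Weighted Korobov spaces

The loss is not caused by roughness. Let $\alpha>1/2$, and let $\gamma_u\ge0$ be weights indexed by the finite nonempty sets of positive integers. The weighted Korobov space on $[0,1)^s$ has reproducing kernel $1+K$, where

$$K(\boldsymbol a,\boldsymbol a')=\sum_{\emptyset\ne u\subseteq\{1,\dots,s\}}\gamma_u\prod_{r\in u}\sum_{k\ne0}\frac{e^{2\pi\mathrm ik(a^r-a'^r)}}{|k|^{2\alpha}}.$$

The weights have *finite order* if $\gamma_u=0$ whenever $|u|$ exceeds a fixed bound. The squared worst case error of an equal-weight rule over the unit ball is

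$$e^2=n^{-2}\sum_{i,i'\le n}K(\boldsymbol a_i,\boldsymbol a_{i'});$$

see Dick, Sloan, Wang and Woźniakowski (2006). This is also the variance of a single integrand under a random shift. Hence Theorems 1 and 2 apply to $e^2$, with nonrandom sequences and constants free of $s$.

**Theorem 4.** *Let $1<\beta<2\alpha$, $\beta'>\beta(2\alpha-1)/(2\alpha-\beta)$ and $\varepsilon>0$. There are finite-order weights such that:*

(i) *for all $s$ and all $n$, some rank-1 lattice rule $\{i\boldsymbol z/n\bmod1\}_{i=0}^{n-1}$ with $\boldsymbol z\in\mathbb Z^s$ has $e^2\le Cn^{-\beta}$, where $C$ is independent of $s$ and $n$;*

(ii) *no choice of one sequence for each $s$ gives $e^2=O(n^{-\Phi(\beta')-\varepsilon})$ for all $n$, uniformly in $s$;*

(iii) *no such choice gives $e^2=O(n^{-\Psi(\beta')-\varepsilon})$ for $n=b^m$, uniformly in $s$.*

**Proof.** Take $J=J(\beta',\varepsilon)$ from Lemma 5. Let $\eta(t)$ be the function $\sum_{k\ne0}|k|^{-2\alpha}e^{2\pi\mathrm ikt}$, normalized so that $\eta(0)=1$.

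For $h\ge1$ and $q=2^h$, choose sets $u_{h,1},\dots,u_{h,J}$ of coordinates with $|u_{h,j}|=q^j+1$. All these sets, for all $h$, are to be disjoint. Writing $d=q^j+1$ and $\eta_r=\eta(a^r-a'^r)$, put

$$\rho_j=\frac1{d(d-1)}\sum_{\substack{r,r'\in u_{h,j}\\r\ne r'}}\eta_r\eta_{r'}=\frac{(\sum_r\eta_r)^2-\sum_r\eta_r^2}{d(d-1)}\ge-q^{-j}.$$

These kernels form a $q$-ladder. Form $K^{(q)}$ with $\beta'$ in place of $\beta$, and define the weights by the kernel $\sum_hh^{-2}K^{(2^h)}$. They have order at most $2J$.

Once $\{1,\dots,s\}$ contains $u_{h,1},\dots,u_{h,J}$, with $h$ large, Lemma 5 shows that the constants in (ii) and (iii) are at least $c2^h/h^2$. This proves (ii) and (iii).

For (i), choose $\tau\in(\beta,2\alpha)$ with $\beta'=\beta(\tau-1)/(\tau-\beta)$, and choose $\tau_1\in(\tau,2\alpha)$. Fix $n$. Different values of $h$ use disjoint coordinates, so it suffices to bound the contribution of each $K^{(q)}$ by $Cn^{-\beta}$. Restriction to the first $s$ coordinates only removes nonnegative terms.

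Let $j\in\{0,\dots,J\}$ be largest with $q^{j(\tau-1)}\le n^{\tau-\beta}$. Set $z_r=0$ on $u_{h,j'}$ for $j'\ne j$. On the lattice, $K_L=\rho_j$ for $L<j$ and $K_L=1$ for $L\ge j$. The terms with $L\ge j$ are absent if $j=J$. Otherwise they contribute at most $2q^{-\beta'(j+1)}\le2n^{-\beta}$.

It remains to bound the mean of $\rho_j$ over the lattice when $j\ge1$. We use component-by-component averaging, as in Kuo (2003). The mean of $\eta_r\eta_{r'}$ is at most

$$\Theta(z_r,z_{r'})=\sum_{\substack{k,k'\ne0\\kz_r+k'z_{r'}\equiv0\ (\mathrm{mod}\ n)}}|kk'|^{-2\alpha}.$$

For $z_r$ uniform modulo $n$, the congruence has probability at most $\gcd(k,n)/n$. Also $\sum_{k\ne0}\gcd(k,n)|k|^{-2\alpha/\tau_1}\le C\Delta(n)$, where $\Delta(n)$ is the number of divisors of $n$. By subadditivity of $x^{1/\tau_1}$, the $z_r$, $r\in u_{h,j}$, can therefore be chosen in turn so that

$$\sum_{r'\in u_{h,j},\ r'<r}\Theta(z_r,z_{r'})\le\big(Cd\,\Delta(n)/n\big)^{\tau_1}.$$

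The mean of $\rho_j$ is then at most

$$Cd^{\tau-1}n^{-\tau}\cdot(d/n)^{\tau_1-\tau}\Delta(n)^{\tau_1}.$$

Now $d\le2n^{(\tau-\beta)/(\tau-1)}$, and this exponent is less than 1. Since $\Delta(n)$ grows more slowly than any power of $n$, the factor after the dot is bounded. The factor before it is at most $Cn^{-\beta}$. ∎

**Remark 3.** Take $\alpha=2$ and $\beta=2$, and let $\beta'$ be close to 3. For every $\varepsilon>0$ there are then finite-order weights for which lattice rules have dimension-independent error $O(n^{-1})$, while sequences cannot achieve $O(n^{-7/8-\varepsilon})$. With $\alpha=2$, $\beta=16/7$ and $\beta'$ close to 4, there is a loss even under doubling, since $\Psi(4)=9/4<16/7$. As $\alpha\to\infty$ we may let $\beta'\to\beta$. Thus $\Phi$ and $\Psi$ are also the best exponents valid for all Korobov spaces with finite-order weights.

## 5. An Illustrative Example

The mechanism can be seen with $s=2$. Let $q\ge40$ be a power of $b$, take $\rho_1,\rho_2$ from (4.8), and let $f$ be a step function with

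$$K_f=q^{-1}\rho_1\rho_2+q^{-3}\rho_2.$$

It has an interaction and a much smaller main effect in the second variable. For each $n=b^m$ some design has variance at most $2n^{-2}$:

- for $n\le q$, independent points give variance at most $2/(qn)$;
- for $q\le n\le q^2$, a union of $n/q$ independently translated rows $Y_1(q)$ gives $1/(q^2n)$;
- for $n\ge q^2$, one column $Y_2(n)$ gives zero.

A sequence has to move from rows to columns. Halfway along a randomly ordered column, $n^2V_n$ has order $q$. The same is true halfway through a column of complete rows, where $n$ has order $q^3$.

No other route is better. Suppose that $n^2V_n\le\varepsilon_0q$ for all $n\le q^3$. Take $J=2$ and use (4.7), whose proof is valid for any $N$, with $N=q^3$. Then

$$\nu_T(K_0)\le8\varepsilon_0q^2/T,\qquad\nu_T(K_1)\le8\varepsilon_0q^4/T,\qquad\nu_T(K_2)\le T.$$

Let $\varepsilon_0$ be a small absolute constant. At $T_1=\lfloor q^2/100\rfloor$, Lemma 3 forces $\nu_{T_1}(K_1)\ge q/60$, because $\nu_{T_1}(K_2)<q^2/60$. At $T_2=\lfloor q^3/4000\rfloor$, a second application forces $\nu_{T_2}(K_2)\ge q^3/3600>T_2$. This is impossible, so

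$$\max_{n\le q^3}n^2V_n>\varepsilon_0q.$$

Now sum these kernels as in (4.9), with $\beta=2$ and $s=2$. For $M_{h-1}\le n<M_h$, use the sum of $Y_2(M_{h-1})$ and the above design of size $n/M_{h-1}$ for $q=q_h$. This gives a single integrand on the unit square for which separate designs have variance $O(n^{-2})$ at $n=b^m$. For $0<\varepsilon\le1/3$, every sequence has

$$\sup_nn^{5/3+\varepsilon}V_n\ge\varepsilon_0M_{h-1}^{-2}q_h^{3\varepsilon}\longrightarrow\infty.$$

So no scrambled sequence achieves an exponent above $5/3$ for this integrand.

## 6. Discussion

For smooth integrands in a fixed dimension, scrambled $(t,s)$-sequences attain the exponent 2 at all $n$, and 3 up to logarithms at powers of $b$. Theorem 3 shows that this depends on the way nets fit inside one another. From the rate $n^{-3}$ alone one can deduce the exponents $7/4$ and $25/12$, and nothing larger that is valid in every dimension.

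The results also bear on the choice between independent and simultaneous scrambling raised by Yue (1999). Up to $\beta=(3+\sqrt5)/2$, uncorrelated unions already attain the best general exponent at all $n$. Beyond that value our construction uses simultaneous scrambling to exceed $2-1/\beta$. From $\beta=3+2\sqrt2$ on, it reaches the order $n^{-2}$ with no logarithmic factor.

The restriction to equal weights matters. If weights may depend on $n$, one can concatenate the $P_m$ and use only the last complete design, which retains the rate $n^{-\beta}$. Hickernell et al. (2012) give more efficient weightings.

Several questions are not settled here. The dimension used in Theorem 3 grows as $\varepsilon$ decreases, and we have not found the best exponents for a fixed $s$. Theorem 4 gives no loss for $\alpha=1$, and it does not determine the exact loss for a fixed $\alpha$. Finally, we have treated the two ends of the range studied by Yue (1999), namely gaps of size 1 and gaps of order $n$ between admissible sample sizes. The best general exponent for gaps of order $n^\theta$, $0<\theta<1$, remains to be found.
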